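# On the accuracy of Ridge regression under imperfect linkage disequilibrium: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genomic selection, a prediction is judged by its accuracy, that is, its correlation with the true genetic value. Rabier and Grusea expressed the accuracy of Ridge regression in terms of singular values and vectors, without assuming that the genes lie on markers. We prove their theorem directly from the model, by writing the predictor as a sum of orthogonal random variables. The earlier accuracy formula on which their proof rests is not needed. We also replace the eighteen-term analysis behind their convergence result by one two-sided inequality. This removes one of their conditions and makes explicit two others, which we show cannot be omitted.

**Keywords:** Accuracy, Genomic Selection, High Dimension, Linkage Disequilibrium, Ridge Regression, Singular Value Decomposition.

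## 1. Introduction and background

Genomic Selection (Meuwissen et al. (2001)) ranks breeding candidates from their genetic markers. The loci that act on the trait, called QTLs, are usually not among these markers, and are only partly correlated with them. This is known as imperfect Linkage Disequilibrium (LD). Its effect on prediction was studied, for instance, by de los Campos et al. (2013).

For Ridge regression on a given training set, Rabier et al. (2016) obtained a matrix formula for the accuracy. Rabier et al. (2018) gave its spectral form under perfect LD, and Frouin et al. (2020) used a similar matrix formula for independent markers. The spectral form under imperfect LD is Theorem 1 of Rabier and Grusea (2019), hereafter RG, and the other results of RG depend on it. Our aim is to give a simpler proof of this theorem and of its main consequences. A later version of RG appeared as Rabier and Grusea (2021). Our numbering and comparisons refer to the preprint, the only version whose proofs we have examined.

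### 1.1. The linear model

There are $n$ training (TRN) individuals. Their genotypes form an $n\times p$ matrix $X$ at the markers and an $n\times m$ matrix $X^\star$ at the QTLs. Both matrices are treated as fixed and have centered columns. The phenotypes are

$$Y=g+\varepsilon,\qquad g:=X^\star\beta^\star,$$

where $\mathbb E(\varepsilon)=0$ and $\mathbb E(\varepsilon\varepsilon')=\sigma_e^2I_n$, with $\sigma_e^2>0$ fixed. RG take $\varepsilon$ Gaussian, which we do not require.

### 1.2. The test individual

A test (TST) individual has random genotypes $x_{new}\in\mathbb R^p$ and $x^\star_{new}\in\mathbb R^m$. This pair is centered, square integrable and independent of $\varepsilon$. Its joint law is otherwise arbitrary, so every LD pattern is allowed. The genotypic value to be predicted is

$$G:=x^{\star\prime}_{new}\beta^\star .$$

### 1.3. The prediction model and its accuracy

For a fixed $\lambda>0$, set

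$$\hat\beta:=(X'X+\lambda I_p)^{-1}X'Y,\qquad \hat Y_{new}:=x'_{new}\hat\beta .$$

The genotypic accuracy is

$$\rho_g:=\frac{\operatorname{Cov}(\hat Y_{new},G)}{\sqrt{\operatorname{Var}(\hat Y_{new})\operatorname{Var}(G)}} .$$

Whenever an accuracy is written, its denominator is assumed to be nonzero. An oracle who knows $G$ has accuracy $\rho_g^{oracle}=1$.

### 1.4. Contributions and roadmap

Section 2 states the main theorem. RG prove it by importing formula (5) of Rabier et al. (2016), which involves $(XX'+\lambda I_n)^{-1}$, and rewriting its terms one by one with two singular value decompositions. We expand the predictor itself before taking any moment. The theorem is then Pythagoras' identity, and there is no intermediate formula to derive or transform.

Sections 3 and 4 state the two estimators of RG (their Theorems 2 and 3). One substitution gives both, with no trace computation.

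Section 3 also treats convergence to the oracle accuracy (their Lemma 2), where the saving is largest. RG split each of two sums into nine parts and estimate all eighteen. We use the finite sample bound of Lemma 1 instead. All proofs are in Section 5, and none relies on a cited result.

The tools are classical. The diagonal form of the Ridge estimator goes back to Hoerl and Kennard (1970). Uncorrelated noise coordinates are standard in computations of mean squared error, as in Wahl (2018, Lemma 1). The error term of our Lemma 1 is $n$ times the usual fixed design Ridge risk (Dhillon et al. (2013, Lemma 1)). Theorems 1–3 are due to RG. Our contribution is the shorter route to them, the bound of Lemma 1, and the precise form of Lemma 2.

## 2. General expression for the accuracy

### 2.1. Singular value decompositions

Write

$$X=\sum_{s=1}^r d_sP^{(s)}Q^{(s)\prime},\qquad X^\star=\sum_{\ell=1}^{r^\star}d^\star_\ell P^{\star(\ell)}Q^{\star(\ell)\prime},$$

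where the singular values are positive and each of the four families of vectors is orthonormal. Let $P$ be the matrix with columns $P^{(s)}$. Then $PP'$ is the orthogonal projection on the column space $\mathcal R_{\rm col}(X)$. We set

$$w_s:=\frac{d_s}{d_s^2+\lambda},\qquad \gamma_s:=P^{(s)\prime}g,\qquad b:=\sum_{s=1}^r w_s\gamma_sQ^{(s)} .$$

### 2.2. Result

**Theorem 1 (RG, Theorem 1).** *In the model of Section 1,*

$$\rho_g=\frac{A_1}{(A_2+A_3)^{1/2}A_4^{1/2}},\tag{1}$$

*where*

$$\begin{aligned}
A_1&=\beta^{\star\prime}\,\mathbb E(x^\star_{new}x'_{new})\,b, &\qquad
A_2&=\sigma_e^2\sum_{s=1}^r w_s^2\,\mathbb E\big(\|Q^{(s)}Q^{(s)\prime}x_{new}\|^2\big),\\
A_3&=b'\,\mathbb E(x_{new}x'_{new})\,b, &
A_4&=\beta^{\star\prime}\,\mathbb E(x^\star_{new}x^{\star\prime}_{new})\,\beta^\star .
\end{aligned}$$

These are exactly the four expressions of RG, who write the vector $b$ in full:

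$$b=\sum_{s=1}^r\frac{d_s}{d_s^2+\lambda}\,Q^{(s)}P^{(s)\prime}\sum_{j=1}^{r^\star}d_j^\star P^{\star(j)}Q^{\star(j)\prime}\beta^\star .$$

See Section 5.1 for the proof.

## 3. Estimation when TRN and TST samples share their distribution

When TRN and TST genotypes have the same law, the three moment matrices of Theorem 1 are estimated by $X^{\star\prime}X/n$, $X'X/n$ and $X^{\star\prime}X^\star/n$. Let $\hat A_1,\dots,\hat A_4$ be the resulting values of $A_1,\dots,A_4$, and $\hat\rho_g$ the resulting value of (1). Denote the shrinkage factors by

$$a_s:=d_sw_s=\frac{d_s^2}{d_s^2+\lambda}\in(0,1).$$

**Theorem 2 (RG, Theorem 2).** *With $\gamma_s^2=\|P^{(s)}P^{(s)\prime}X^\star\beta^\star\|^2$, we have*

$$\hat A_1=\frac1n\sum_{s=1}^r a_s\gamma_s^2,\qquad
\hat A_2=\frac{\sigma_e^2}n\sum_{s=1}^r a_s^2,\qquad
\hat A_3=\frac1n\sum_{s=1}^r a_s^2\gamma_s^2,$$

$$\hat A_4=\frac{\|g\|^2}{n}=\frac1n\sum_{\ell=1}^{r^\star}d_\ell^{\star2}\,\|Q^{\star(\ell)}Q^{\star(\ell)\prime}\beta^\star\|^2 .$$

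See Section 5.2 for the proof. The next lemma, proved in Section 5.3, holds for all $n$, $p$ and $\lambda>0$.

**Lemma 1 (Two-sided bound on $\hat\rho_g$).** *We have*

$$\frac{\|PP'g\|^2-R}{\|g\|^2}\;\le\;\hat\rho_g^{\,2}\;\le\;\frac{\|PP'g\|^2}{\|g\|^2},
\qquad R:=\sum_{s=1}^r\big[(1-a_s)^2\gamma_s^2+\sigma_e^2a_s^2\big].$$

Thus $\hat\rho_g^{\,2}$ is the share of the signal that lies in the span of the markers, up to a loss controlled by the squared bias and the variance of the Ridge fit.

### 3.1. Asymptotic study when $n,p\to+\infty$ with $m$ bounded

We use the framework of RG. The indices $s$ are partitioned into $\Omega_1,\Omega_2,\Omega_3$, according to whether $d_s^2/\lambda$ tends to infinity, to a positive constant, or to zero. The ratios $d_\ell^{\star2}/\lambda$ define a partition $\Omega_1^\star,\Omega_2^\star,\Omega_3^\star$ in the same way. As in their proof, asymptotic relations are uniform in the indices. For a real constant $\tau$, we assume the following.

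- **(H1)** For every $\ell$, $(Q^{\star(\ell)\prime}\beta^\star)^2\sim n^{2\tau}/r^\star$.
- **(H2)** For every $s$, at most one $\ell$ satisfies $P^{(s)\prime}P^{\star(\ell)}\ne0$.
- **(H3)** For every $\ell$ and $k=1,2,3$,
$$\sum_{s\in\Omega_k}(P^{(s)\prime}P^{\star(\ell)})^2=(1+o(1))\,\xi_k^\ell ,$$
where $\xi_k^\ell\ge 0$, and $\xi_1^\ell$ has a common value $\xi=\xi(p,n)\in(0,1]$ for $\ell\in\Omega_1^\star$.

Put $t_\ell:=n^{2\tau}d_\ell^{\star2}/r^\star$ and $T:=\sum_{\ell\in\Omega_1^\star}t_\ell$. The remaining conditions keep their labels from RG:

$$\begin{aligned}
&(C1^\star)\quad T\to+\infty, &\qquad
&(C3)\quad \textstyle\sum_{s\in\Omega_3}d_s^4=o(\lambda^2),\\
&(C4^\star)\quad n^{2\tau}/r^\star=o(1/\lambda), &
&(C5),(C6)\quad \#\Omega_1=O(1),\ \ \#\Omega_2=O(1),\\
&(C7^\star)\quad \textstyle\sum_{\ell\in\Omega_1^\star}\xi_2^\ell t_\ell=o(1), &
&(C8^\star)\quad \textstyle\sum_{\ell\in\Omega_1^\star}\xi_3^\ell t_\ell=o(1).
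\end{aligned}$$

RG assume all of this. They also assume $(C2)$, namely $\sum_{s\in\Omega_3}d_s^2=o(\lambda)$, power rates for $d_1^\star$ and $d^\star_{r^\star}$, and that the nonzero terms of each sum in (H3) are asymptotically equal. We need none of these three.

**Lemma 2 (Convergence to the oracle accuracy).** *Under the assumptions above,*

$$\hat\rho_g^{\,2}=(1+o(1))\,\xi+O(1/T).\tag{2}$$

*Consequently:*

1. *If $\xi T\to+\infty$, for instance if $\xi$ stays away from zero, then $\hat\rho_g\sim\sqrt\xi\,\rho_g^{oracle}$.*
2. *In all cases $\hat\rho_g-\sqrt\xi\to0$. Hence $\hat\rho_g\to(\lim\sqrt\xi)\,\rho_g^{oracle}$ whenever this limit exists.*
3. *If $\mathcal R_{\rm col}(X^\star)\subset\mathcal R_{\rm col}(X)$ for large $n$ and $p$, and $\xi_2^\ell,\xi_3^\ell\to0$ for $\ell\in\Omega_1^\star$, then $\xi\to1$ and $\hat\rho_g\to\rho_g^{oracle}$.*

See Section 5.4 for the proof. Item 3 includes the rates $\xi_2^\ell=n^{-\theta_1}$ and $\xi_3^\ell=n^{-\theta_2}$ considered by RG.

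The condition $\xi T\to+\infty$ and the inclusion of column spaces are absent from the statement in RG, but their proof uses both. The first is needed to discard $\hat A_2$ in formula (4) of their supplement. The second is inferred there from the increasing density of the map. Section 5.5 shows that items 1 and 3 are false without them.

## 4. Estimation when TRN and TST distributions may differ

Suppose that $n_{new}$ i.i.d. TST individuals have genotype matrices with singular value decompositions

$$X_{new}=\sum_\alpha f_\alpha W^{(\alpha)}Z^{(\alpha)\prime},\qquad
X^\star_{new}=\sum_k f^\star_kW^{\star(k)}Z^{\star(k)\prime}.$$

Replacing the moment matrices of Theorem 1 by their empirical versions on this sample gives $\check A_1,\dots,\check A_4$, and (1) then gives an estimator $\check\rho_g$. Put $q_{s\alpha}:=Q^{(s)\prime}Z^{(\alpha)}$.

**Theorem 3 (RG, Theorem 3).** *We have*

$$\begin{aligned}
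n_{new}\check A_1&=\sum_{s,\alpha,k}w_s\gamma_s\,f_\alpha f_k^\star\,q_{s\alpha}\,\langle W^{\star(k)},W^{(\alpha)}\rangle\,Z^{\star(k)\prime}\beta^\star,\\
n_{new}\check A_2&=\sigma_e^2\sum_s w_s^2\,\Big\|\sum_\alpha f_\alpha q_{s\alpha}W^{(\alpha)}\Big\|^2,\\
n_{new}\check A_3&=\sum_\alpha f_\alpha^2\Big(\sum_s w_s\gamma_sq_{s\alpha}\Big)^2,\\
n_{new}\check A_4&=\sum_k f_k^{\star2}\,(Z^{\star(k)\prime}\beta^\star)^2 .
\end{aligned}$$

RG display these sums with the square in $\check A_3$ expanded, and with $\gamma_s$ written as $\sum_jd_j^\star\langle P^{(s)},P^{\star(j)}\rangle Q^{\star(j)\prime}\beta^\star$. See Section 5.2 for the proof.

## 5. Proofs

### 5.1. Proof of Theorem 1

Let $e_s:=P^{(s)\prime}\varepsilon$ and $z_s:=Q^{(s)\prime}x_{new}$. We have $X'Y=\sum_sd_s(\gamma_s+e_s)Q^{(s)}$, and $Q^{(s)}$ is an eigenvector of $X'X+\lambda I_p$ with eigenvalue $d_s^2+\lambda$. Hence $\hat\beta=\sum_sw_s(\gamma_s+e_s)Q^{(s)}$, and

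$$\hat Y_{new}=x'_{new}b+\sum_{s=1}^r w_sz_s\,e_s .\tag{3}$$

The $e_s$ are centered and independent of $(x_{new},x^\star_{new})$, and $\mathbb E(e_se_t)=\sigma_e^2P^{(s)\prime}P^{(t)}=\sigma_e^2\,1_{s=t}$. So the $r+1$ terms of (3) are centered and pairwise orthogonal in $L^2$, and the last $r$ are orthogonal to $G$. Therefore

$$\operatorname{Cov}(\hat Y_{new},G)=\mathbb E(G\,x'_{new}b)=A_1,$$

$$\operatorname{Var}(\hat Y_{new})=\mathbb E\big((x'_{new}b)^2\big)+\sigma_e^2\sum_{s=1}^r w_s^2\,\mathbb E(z_s^2)=A_3+A_2,$$

since $z_s^2=\|Q^{(s)}Q^{(s)\prime}x_{new}\|^2$. Finally, $\operatorname{Var}(G)=A_4$. ∎

*Remark.* After (3), the values of the $w_s$ play no role. The modified predictor of RG (their Section 5) sets some of them to zero, so its accuracy is given by the same formula.

### 5.2. Proof of Theorems 2 and 3

Let $M$ and $M^\star$ be the marker and QTL matrices of any sample of size $N$. With the empirical moments of this sample, $NA_1,\dots,NA_4$ become

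$$\langle M^\star\beta^\star,Mb\rangle,\qquad
\sigma_e^2\sum_sw_s^2\|MQ^{(s)}\|^2,\qquad
\|Mb\|^2,\qquad
\|M^\star\beta^\star\|^2.\tag{4}$$

For Theorem 2, insert in (4) the orthonormal expansions

$$XQ^{(s)}=d_sP^{(s)},\qquad Xb=\sum_sa_s\gamma_sP^{(s)},\qquad
g=\sum_\ell c_\ell P^{\star(\ell)},$$

where $c_\ell:=d_\ell^\star Q^{\star(\ell)\prime}\beta^\star$, and recall that $\langle g,P^{(s)}\rangle=\gamma_s$.

For Theorem 3, insert instead

$$X_{new}Q^{(s)}=\sum_\alpha f_\alpha q_{s\alpha}W^{(\alpha)},\qquad
X_{new}b=\sum_\alpha f_\alpha\Big(\sum_sw_s\gamma_sq_{s\alpha}\Big)W^{(\alpha)},$$

and $X^\star_{new}\beta^\star=\sum_kf_k^\star(Z^{\star(k)\prime}\beta^\star)W^{\star(k)}$. ∎

### 5.3. Proof of Lemma 1

Put $u:=\sum_sa_s\gamma_s^2$ and $v:=\sum_sa_s^2(\gamma_s^2+\sigma_e^2)$. By Theorem 2, $\|g\|^2\hat\rho_g^{\,2}=u^2/v$. The Cauchy–Schwarz inequality gives

$$u^2/v\le\sum_s\gamma_s^2=\|PP'g\|^2 .$$

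From $(u-v)^2\ge0$ we get

$$u^2/v\ge2u-v=\|PP'g\|^2-R .\qquad ∎$$

### 5.4. Proof of Lemma 2

We evaluate the three quantities in Lemma 1.

*The signal.* By (H1), $c_\ell^2\sim t_\ell$. For the boundedly many $\ell\notin\Omega_1^\star$, we have $d_\ell^{\star2}=O(\lambda)$, so $c_\ell^2=o(1)$ by $(C4^\star)$. With $(C1^\star)$, this gives $\|g\|^2=\sum_\ell c_\ell^2\sim T$.

*Its projection.* By (H2), $\gamma_s^2=\sum_\ell c_\ell^2(P^{(s)\prime}P^{\star(\ell)})^2$. The sums in (H3) are at most one, so

$$\Gamma_k:=\sum_{s\in\Omega_k}\gamma_s^2=(1+o(1))\sum_{\ell\in\Omega_1^\star}\xi_k^\ell t_\ell+o(1).$$

By $(C7^\star)$ and $(C8^\star)$, $\Gamma_2+\Gamma_3=o(1)$. Hence $\Gamma_1$ and $\|PP'g\|^2=\Gamma_1+\Gamma_2+\Gamma_3$ are both $(1+o(1))\,\xi T+o(1)$.

*The risk.* We have $1-a_s=o(1)$ on $\Omega_1$, and $a_s\le\min(1,d_s^2/\lambda)$ for every $s$. By $(C3)$, $(C5)$ and $(C6)$,

$$R\le o(1)\,\Gamma_1+\Gamma_2+\Gamma_3+\sigma_e^2\Big(\#\Omega_1+\#\Omega_2+\sum_{s\in\Omega_3}\frac{d_s^4}{\lambda^2}\Big)=o(\xi T)+O(1).$$

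Lemma 1 now gives (2), and item 1 follows on dividing by $\xi$. Since $\hat\rho_g\ge0$ and $\xi\le1$, we have $|\hat\rho_g-\sqrt\xi|\le|\hat\rho_g^{\,2}-\xi|^{1/2}\to0$, which is item 2.

For item 3, take $\ell\in\Omega_1^\star$. Then $P^{\star(\ell)}\in\mathcal R_{\rm col}(X)$, so

$$1=\|PP'P^{\star(\ell)}\|^2=(1+o(1))(\xi+\xi_2^\ell+\xi_3^\ell).$$

Thus $\xi\to1$, and item 2 applies. ∎

### 5.5. The conditions in items 1 and 3 cannot be omitted

For $p>n\ge5$, choose orthonormal vectors $P^{(1)},P^{(2)},P^{(3)},U\in\mathbb R^n$, all orthogonal to the constant vector. Let $\lambda=n^{1/4}$. Let $X$ have rank three, with left singular vectors $P^{(1)},P^{(2)},P^{(3)}$ and $(d_1^2,d_2^2,d_3^2)=(n,\lambda,1)$. Take $m=1$, $\beta^\star=n^{-1/4}$ and, for $0<\xi\le1/2$,

$$X^\star=\sqrt n\,\Big(\sqrt\xi\,P^{(1)}+n^{-1}P^{(2)}+n^{-1}P^{(3)}+\sqrt{1-\xi-2n^{-2}}\;U\Big).$$

Then $\Omega_k=\{k\}$, $\Omega_1^\star=\{1\}$, $\tau=-1/4$, $T=\|g\|^2=\sqrt n$ and $\xi_2^1=\xi_3^1=n^{-2}$. All the assumptions of Section 3.1 hold, including the three that we did not need.

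First take $\xi=n^{-1/2}$, so that $\xi T=1$. Then $(\gamma_1^2,\gamma_2^2,\gamma_3^2)\to(1,0,0)$ and $(a_1,a_2,a_3)\to(1,\tfrac12,0)$. With $u$ and $v$ as in Section 5.3,

$$\frac{\hat\rho_g^{\,2}}{\xi}=\frac{u^2}{v}\longrightarrow\frac1{1+\frac54\sigma_e^2}<1,$$

so the conclusion of item 1 fails.

Now take $\xi=1/2$. Then $\hat\rho_g\to1/\sqrt2$ by item 2, although $\xi_2^1=\xi_3^1=n^{-2}$. So the conclusion of item 3 fails without the inclusion of column spaces.

## References

de los Campos, G., Vazquez, A.I., Fernando, R., Klimentidis, Y.C. & Sorensen, D. (2013). Prediction of complex human traits using the genomic best linear unbiased predictor. *PLoS Genetics*. **9**, (7), e1003608.

Dhillon, P.S., Foster, D.P., Kakade, S.M. & Ungar, L.H. (2013). A risk comparison of ordinary least squares vs ridge regression. *Journal of Machine Learning Research*. **14**. arXiv:1105.0875.

Frouin, A., Dandine-Roulland, C., Pierre-Jean, M., Deleuze, J.-F., Ambroise, C. & Le Floch, E. (2020). High heritability does not imply accurate prediction under the small additive effects hypothesis. arXiv:2007.05424.

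Hoerl, A.E. & Kennard, R.W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*. **12**, (1), 55-67.

Meuwissen, T.H., Hayes, B. & Goddard, M.E. (2001). Prediction of total genetic value using genome-wide dense marker maps. *Genetics*. **157**, (4), 1819-1829.

Rabier, C.E., Barre, P., Asp, T., Charmet, G. & Mangin, B. (2016). On the accuracy of genomic selection. *PLoS One*. **11**, (6), e0156086.

Rabier, C.E. & Grusea, S. (2019). On the accuracy in high dimensional linear models under imperfect linkage disequilibrium. Preprint with supplementary material, hal-01987222.

Rabier, C.E. & Grusea, S. (2021). Prediction in high-dimensional linear models and application to genomic selection under imperfect linkage disequilibrium. *Journal of the Royal Statistical Society Series C*. **70**, (4).

Rabier, C.E., Mangin, B. & Grusea, S. (2018). On the accuracy in high dimensional linear models and its application to genomic selection. *Scandinavian Journal of Statistics*. doi:10.1111/sjos.12352.

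Wahl, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.
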